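# On the Cost of Switching in Nash Regret Minimization for Zero-Sum Matrix Games under Noisy Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a player who learns a zero-sum matrix game from noisy feedback while facing an adversarial opponent. Known algorithms with instance-dependent polylogarithmic Nash regret may revise their mixed strategy in every round. We determine how far this can be reduced when each revision costs one unit.

We first prove two lower bounds, valid for almost every game whose equilibrium is unique and not pure. If the opponent sees the player's mixed strategies, then $s$ switches force Nash regret of order $\sqrt{T/s}$, so regret plus switches is of order at least $T^{1/3}$. If the opponent sees only realized actions, then any polynomial improvement over $\sqrt T$ regret requires order $\log^3T$ switches.

We then match both bounds under full-information feedback, in every $n\times m$ game with a unique equilibrium. The optimal total cost is therefore $\Theta(T^{1/3})$ against the first opponent and $\Theta(\log^3T)$ against the second. The second algorithm rarely switches, yet its actions have exactly the law of an algorithm that updates in every round.

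## 1 Introduction

Consider a firm that randomizes its weekly offers against a competitor. Drawing an offer from an approved distribution is free, but revising the distribution requires a new approval. The competitor sees the offers, and may or may not see the distribution behind them.

In stochastic bandits such costs do not change the logarithmic order of the regret [1]. Matrix games appear to be different. Maiti, Jamieson and Ratliff [14] showed that playing the empirical equilibrium incurs $\Omega(\sqrt T)$ Nash regret, and suggested that UCB fails because it responds to the opponent too slowly. They obtained $O(\log^2T)$ regret by taking a small step after every action of the opponent. This paper studies how many of those steps are needed.

### 1.1 Problem Setting

Let $A\in[-1,1]^{n\times m}$ have value $V_A^*$ and a unique Nash equilibrium $(x^*,y^*)$. In round $t$ the row player chooses a mixed strategy $x_t$, possibly using private coins, and the opponent chooses $y_t$. Actions $i_t\sim x_t$ and $j_t\sim y_t$ are drawn independently, along with an IID matrix $\mathbf A_t\in[-1,1]^{n\times m}$ of mean $A$. The row player observes $(i_t,j_t,\mathbf A_t)$. We call $H_t=(i_s,j_s,\mathbf A_s)_{s<t}$ the *public history*.

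The opponent knows $A$ and the algorithm, and belongs to one of two classes.

- **Action-observing:** $y_t$ may depend on $H_t$.
- **Strategy-observing:** $y_t$ may also depend on $x_1,\dots,x_t$, as in [14, 18].

The *Nash regret* is $\mathbb E\sum_{t\le T}(V_A^*-x_t^\top Ay_t)$. A *switch* is a round with $x_t\ne x_{t-1}$. For a given algorithm and class, we take suprema over the opponents in the class:

- $\mathrm{Reg}(A,T)$ is the largest Nash regret;
- $\mathrm{Sw}(A,T)$ is the largest expected number of switches;
- $\mathrm{Cost}(A,T)$ is the largest sum of the two.

A game is *mixed* if its entries lie in $(-1,1)$ and its equilibrium is unique and not pure. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the largest absolute entry. Constants $c,C>0$ depend only on $A$ and may change between lines.

We ask the following question:

> *How often must the row player change its mixed strategy to beat $\sqrt T$ Nash regret, and how does the answer depend on what the opponent sees?*

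### 1.2 Our Contributions

| Opponent | Optimal $\mathrm{Cost}(A,T)$ | Lower bound | Upper bound |
|---|---|---|---|
| Action-observing | $\Theta(\log^3T)$ | Theorem 1 | Theorem 4 |
| Strategy-observing | $\Theta(T^{1/3})$ | Theorem 2 | Theorem 5 |

*Table 1. One algorithm attains each rate on every game with a unique equilibrium. No algorithm attains a smaller order on a set of mixed games of positive measure.*

- In Section 2.2, we show that $O(T^{1/2-\varepsilon})$ Nash regret requires order $\log^3T$ switches, even against action-observing opponents.
- In Section 2.3, we show that in the model of [14], polylogarithmic Nash regret requires $T/\operatorname{polylog}(T)$ switches. The update frequency of their algorithm is thus optimal up to logarithmic factors.
- In Section 3, we achieve cost $O(\log^3T)$ against every action-observing opponent, including one that sees all the payoff feedback.
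- In Section 4, we match the trade-off $\sqrt{T/s}$ against strategy-observing opponents.

The lower bounds also apply to bandit feedback, where the row player sees less. The upper bounds are for full-information feedback. We do not optimize the dependence on $A$.

### 1.3 Related Work

**Learning in Games.** O'Donoghue et al. [15] proved $\widetilde O(\sqrt T)$ Nash regret under bandit feedback. Maiti et al. [14] obtained instance-dependent $O(\log^2T)$ regret under full information, and under bandit feedback for $2\times2$ games. Zhang [18] extended the bandit result to all finite games. Ito et al. [10] proved logarithmic regret against the pure maximin value. These works do not charge for switches. From [14] we take the idea of making gradient steps around the empirical equilibrium with a frozen estimate of the matrix. Qiao and Wang [16] study low adaptivity in self-play, where the learner controls both players and aims for $\sqrt T$ regret.

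**Online Learning with Few Switches.** Against an adaptive adversary, $o(T)$ switches of the *pure action* force linear external regret [2]. With convex decisions and $s$ switches, external regret is $\Theta(T/\sqrt s)$ when the adversary sees the decisions [6]. Against an oblivious adversary it is $O(\sqrt T+T/s)$ in fixed dimension [17], by coupling consecutive decisions as in [9, 11]. The lower bound of [6] does not apply here, since the game fixes our comparator and the player receives samples of the game.

We also use maximal couplings. The new difficulty is that realized actions leak the hidden strategy to an adaptive opponent. Our dyadic parent map appears in [7]. Gan [8] uses temporary detours to cancel correlations in bandits with switching costs, which is related in spirit to our subroutine.

**Games with Incomplete Information.** Our lower bounds use the posterior martingales of Aumann and Maschler [4]. The subroutine repeatedly uses their splitting of a belief. It hides private information in noise, as Kyle's insider does [13], and it gives two strategies with the same law of play, as in Kuhn's theorem [12].

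## 2 Failure of rarely switching algorithms

The lower bounds use independent $\pm1$ entries in $\mathbf A_t$. The algorithm may know $T$.

### 2.1 The hard instances and the opponent

Fix a mixed game $A$ and distinct columns $j,j'\in\operatorname{supp}(y^*)$. Put
$$w=\frac{e_j-e_{j'}}{\sqrt2},\qquad f=Aw,\qquad f^\circ=f-\frac{\mathbf 1^\top f}{n}\mathbf 1,$$
$$A_\theta=A-\theta(\mathbf 1w^\top+f^\circ\mathbf 1^\top),\qquad y_\theta=y^*+\theta w.$$
Then $A_\theta w=f-\theta\mathbf 1$, and $A_\theta y_\theta-Ay^*$ is a multiple of $\mathbf 1$. By Lemma 2 in Appendix A, we can fix small $\theta_0,\kappa\in(0,1)$ such that the following hold for $|\theta|\le\theta_0$:

- $y_\theta$ is optimal in $A_\theta$;
- the entries of $A_\theta$ are bounded away from $\pm1$;
- coordinates $j,j'$ of $y_\theta\pm\kappa w$ are bounded below by a positive constant.

Draw $\theta$ uniformly from a set $\Theta\subseteq[-\theta_0,\theta_0]$ of positive measure. Let $\mathcal G_t$ be generated by $(i_s,j_s)_{s<t}$, and in the strategy-observing case also by $x_1,\dots,x_t$. Define recursively
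$$u_t=\langle x_t,f\rangle-\theta,\qquad \mu_t=\mathbb E[u_t\mid\mathcal G_t],\qquad \sigma_t=\operatorname{sign}(\mu_t),\qquad y_t=y_\theta-\kappa\sigma_tw.$$
The sign $\sigma_t$ is a function of the opponent's observations, and this function is the same for all $\theta$. So we obtain a legal opponent in each game $A_\theta$.

Let $\bar R$ and $\bar S$ be the Nash regret and the expected number of switches, averaged over $\theta$. Since $x_t^\top A_\theta y_\theta\le V^*_{A_\theta}$ and $x_t^\top A_\theta w=u_t$,
$$\bar R\ge\kappa D,\qquad\text{where }D:=\sum_{t\le T}\mathbb E|\mu_t|.\tag{1}$$

### 2.2 Impossibility result for action-observing opponents

**Proposition 1.** In the action-observing case, let $\varepsilon\in(0,1/2)$ and $T\ge T_0(\Theta,\varepsilon)$. If $\bar R\le T^{1/2-\varepsilon}$, then $\bar S\ge c\,\varepsilon^3\log^3T$.

The intuition is as follows. During rounds $[N,2N)$ the error $u_t$ has size at least about $N^{-1/2}$. A persistent error correlates the actions in adjacent time blocks, and the opponent can exploit that correlation. The player must therefore cancel it at each of about $\log T$ block lengths. A switch that cancels it at one length adds variance, which must be cancelled at all shorter lengths. This forces about $\log T$ switches per length, in each of about $\log T$ windows.

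**Theorem 1.** Fix any algorithm and consider action-observing opponents. For Lebesgue-almost every mixed game $A$:

1. $\limsup_T\mathrm{Cost}(A,T)/\log^3T>0$.
2. If $\mathrm{Reg}(A,T)=O(T^{1/2-\varepsilon})$ for some $\varepsilon>0$, then $\limsup_T\mathrm{Sw}(A,T)/\log^3T>0$.

### 2.3 Impossibility result for strategy-observing opponents

When $x_t$ is visible, (1) forces $\langle x_t,f\rangle$ to track the posterior mean of $\theta$. That mean moves by about $\sqrt L/T$ in $L$ rounds, so pauses of length $L$ cost about $\sqrt L$ in total.

**Proposition 2.** In the strategy-observing case, $(\bar R+1)^2(\bar S+1)\ge cT$ for all $T\ge T_0(\Theta)$.

**Theorem 2.** Fix any algorithm and any sequence $1\le s_T\le T$, and consider strategy-observing opponents. For Lebesgue-almost every mixed game $A$:

1. $\limsup_T\mathrm{Cost}(A,T)/T^{1/3}>0$.
2. If $\mathrm{Sw}(A,T)=O(s_T)$, then $\limsup_T(1+\mathrm{Reg}(A,T))/\sqrt{T/s_T}>0$.

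Appendix B proves these four statements.

**Remark 1:** Exceptional games are unavoidable, since always playing $x^*$ costs nothing in $A$. Taking $\Theta$ to be a short interval shows that the cost bounds also hold for all large $T$ in the worst case over any neighborhood of any mixed game.

## 3 Algorithm for $O(\log^3T)$ cost against action-observing opponents

The algorithm has two parts. A *target* $\bar x_t$ is computed from the public history and may change in every round. A subroutine then plays strategies $x_t$ that rarely change and satisfy $\mathbb E[x_t\mid H_t]=\bar x_t$.

In Sections 3.1 and 3.2, rounds are numbered $0,\dots,N-1$, where $N=2^K$ and $K\ge2$. For $t\ge1$, let $2^{\ell(t)}$ be the largest power of two dividing $t$, and let $t^-=t-2^{\ell(t)}$. A *block of level $l$* is an interval $[s,s+2^l)\subseteq[0,N)$ with $2^l\mid s$.

### 3.1 Subroutine for simulating a target

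Assume that all targets have the same support, on which their coordinates are at least $\rho>0$. The subroutine maintains a finitely supported distribution $\pi_t$ over mixed strategies. It will be the opponent's posterior on $x_t$. To *update* such a distribution by an action $i$ is to multiply the mass of each atom $z$ by $z_i$ and normalize.

**Algorithm 1: Simulation subroutine.** Set $\gamma=\rho/(8K)$, $a_l=\gamma2^{-l/2}$ and $\pi_0=\delta_{\bar x_0}$. Play $x_0=\bar x_0$. For $t\ge1$:

1. Let $\nu_t$ be $\pi_{t^-}$ updated by $i_{t^-},\dots,i_{t-1}$.
2. Set $d_t=\bar x_t-\operatorname{mean}(\nu_t)$ and $p_t=\min\{1,|d_t|/a_{\ell(t)}\}$.
3. Set $\pi_t=(1-p_t)\nu_t+p_t\,\delta_{\operatorname{mean}(\nu_t)+d_t/p_t}$, or $\pi_t=\nu_t$ if $d_t=0$.
4. Let $\pi_{t-1}^+$ be $\pi_{t-1}$ updated by $i_{t-1}$. Using private coins, draw $x_t$ given $x_{t-1}$ from a maximal coupling of $\pi_{t-1}^+$ and $\pi_t$. Play $x_t$.

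Step 3 corrects a small error in the mean by a rare but much larger deviation. The deviation lasts at most $2^{\ell(t)}$ rounds, which is too short for the opponent to detect it reliably. Later rounds correct for the information that it does leak.

**Theorem 3.** Let $B=\sum_{t=1}^{N-1}2^{\ell(t)/2}|\bar x_t-\bar x_{t^-}|$. Against any action-observing opponent, Algorithm 1 plays valid mixed strategies with $\mathbb E[x_t\mid H_t]=\bar x_t$. Its expected number of switches is at most $C_n(1+K\,\mathbb E[B]/\rho)$, where $C_n$ depends only on $n$.

The proof is in Appendix C.1.

### 3.2 A target that pays for its own simulation

An oscillating opponent can make $B$ polynomially large for ordinary gradient ascent. We instead run gradient ascent at all time scales at once, so that oscillation at any scale earns a reward.

Given $\eta>0$ and vectors $g_0,g_1,\dots$ of norm at most $\sqrt n$, put $\lambda_K=1$ and $\lambda_l=1/K$ for $0\le l<K$. Define
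$$G_l(t)=\sum_{s=2^l\lfloor t/2^l\rfloor}^{t-1}g_s,\qquad z_t=\eta\sum_{l=0}^K\lambda_lG_l(t),$$
$$Q_l(t)=\sum_{J\text{ of level }l}\Big|\sum_{s\in J,\ s<t}g_s\Big|^2,\qquad Q(t)=\sum_{l=0}^K\lambda_lQ_l(t).$$

**Lemma 1.** We have $|z_t|\le\eta\sqrt{2Q(t)}$. Moreover, for every $\tau\le N$,
$$\sum_{t<\tau}\langle z_t,g_t\rangle\ge\frac{\eta Q(\tau)}2-\eta nN,\qquad \sum_{1\le t<\tau}2^{\ell(t)/2}|z_t-z_{t^-}|\le2\eta K\sqrt{NQ(\tau)}.$$

Thus the reward is linear in $Q$, while the simulation cost grows like $\sqrt Q$. The proof is in Appendix C.2.

### 3.3 Invoking the subroutine with the doubling trick

**Algorithm 2.** Play arbitrarily in round 1. For $K=0,1,\dots$, let $N=2^K$ and play the *epoch* $(N,2N]$ as follows.

1. Let $\widehat A$ be the average of $\mathbf A_1,\dots,\mathbf A_N$, and let $\hat x$ be a maximin strategy of $\widehat A$. Let $\rho$ be half the smallest positive coordinate of $\hat x$.
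2. If $K<2$ or $K\sqrt{2/N}>\rho$, play $\hat x$ throughout the epoch. Otherwise set $\eta=1/(NK^2)$ and repeat steps 3 and 4 until the epoch ends.
3. Start a new *phase*, with local time $t=0$. Let $g_t$ be the orthogonal projection of $\widehat Ae_{j_t}$ onto the vectors that are supported on $\operatorname{supp}(\hat x)$ and sum to zero. Run a fresh copy of Algorithm 1 with target $\bar x_t=\hat x+z_t$.
4. At the first $\tau$ with $\eta^2Q(\tau)\ge K^2/N$, end the phase before playing round $\tau$, and halve $\eta$.

**Theorem 4.** For every $A\in[-1,1]^{n\times m}$ with a unique Nash equilibrium and every $T\ge2$, Algorithm 2 satisfies
$$\mathrm{Cost}(A,T)\le C\log^3T\qquad\text{and}\qquad\mathrm{Sw}(A,T)\le C\log^5T$$
against action-observing opponents.

The proof is in Appendix D.1.

**Remark 2:** Nash regret can be negative. The first bound says that an opponent who induces more than $C\log^3T$ switches pays for the excess. The second limits the switches even against an opponent willing to pay.

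## 4 Algorithm for $O(T^{1/3})$ cost against strategy-observing opponents

When strategies are visible, it suffices to combine the gradient steps of [14] with standard mini-batching [3, 6].

**Theorem 5.** Given $1\le s\le T$, there is an algorithm that makes $O(s+\log T)$ switches and satisfies $\mathrm{Reg}(A,T)\le C(\sqrt{T/s}+\log^2T)$ against strategy-observing opponents, for every $A$ with a unique Nash equilibrium. Taking $s=T^{1/3}$ gives $\mathrm{Cost}(A,T)\le CT^{1/3}$.

The proof is in Appendix D.2.

## 5 Conclusion & Future Works

Polylogarithmic Nash regret requires revising the mixed strategy almost continually if the opponent can see it. If the opponent sees only actions, the optimal sum of regret and switches falls to $\Theta(\log^3T)$.

Two questions remain open. First, we do not know whether the upper bounds extend to bandit feedback and to non-unique equilibria. Second, suppose the expected number of switches must be bounded separately against every action-observing opponent. Our results then place the budget needed for polylogarithmic regret between $\log^3T$ and $\log^5T$.

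# Appendix

## A Technical results

We use the following result of [5]. If the equilibrium is unique, with supports $I$ and $J$, then $|I|=|J|$. Moreover, $(Ay^*)_i<V_A^*$ for $i\notin I$, and $(A^\top x^*)_j>V_A^*$ for $j\notin J$.

**Lemma 2.** If $A$ has a unique equilibrium, then every $A'$ sufficiently close to $A$ has a unique equilibrium. It has supports $I,J$ and lies within $C\|A'-A\|_\infty$ of $(x^*,y^*)$. Its column strategy is the only vector $y$ supported on $J$ that sums to one and makes $A'y$ constant on $I$.

*Proof.* The square system $A_{IJ}y=v\mathbf 1$, $\mathbf 1^\top y=1$ in $(y,v)$ is nonsingular. Indeed, suppose $A_{IJ}h=v\mathbf 1$ and $\mathbf 1^\top h=0$. Multiplying by $x^*$ gives $v=0$. Then $y^*+\delta h$ is optimal for small $\delta$, so $h=0$. The system for $x$ is nonsingular by symmetry.

Both solutions are therefore Lipschitz in $A'$ near $A$. They remain positive on the supports and the strict inequalities persist, so they form an equilibrium. By complementary slackness, every optimal strategy solves the same systems. ∎

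## B Fundamental limitations of rarely switching algorithms

We use the construction of Section 2.1. Constants do not depend on $\Theta$ or on the algorithm. Let $\mathcal F_t$ be generated by $\theta$, the row player's coins and $H_t$. Put
$$Z_t=w_{j_t}-\langle w,y^*\rangle+\kappa\sigma_t.$$
Then $Z_t$ is $\mathcal G_{t+1}$-measurable, and
$$\mathbb E[Z_t\mid\mathcal F_t]=\theta,\qquad\mathbb E[f_{i_t}-Z_t\mid\mathcal F_t]=u_t,\qquad|f_{i_t}-Z_t|\le4.$$

### B.1 The row player cannot locate $\theta$

**Lemma 3.** Let $t_0(\Theta)\le t\le T$, and let $q$ be any function of $H_t$ and the row player's coins. Then $\mathbb P(|q-\theta|\ge c/\sqrt t)\ge1/4$.

*Proof.* We use Le Cam's two-point argument. Let $h=2c/\sqrt t$, and suppose $\theta,\theta+h\in\Theta$. Given the coins and the past, $x_s$ and $\sigma_s$ are the same under both parameters. The conditional laws of $(j_s,\mathbf A_s)$ have Kullback–Leibler divergence at most $Ch^2$.

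For small $c$, the chain rule and Pinsker's inequality bound the total variation distance between the two laws of $q$ by $1/10$. Hence
$$\mathbb P_\theta(|q-\theta|\ge h/2)+\mathbb P_{\theta+h}(|q-\theta-h|\ge h/2)\ge9/10.$$
Translation is continuous in $L^1$. So for large $t$, the set $\Theta\cap(\Theta-h)$ has at least $9/10$ of the measure of $\Theta$. Integrating over this set proves the claim. ∎

### B.2 Action-observing opponents (Proof of Proposition 1)

Divide $u_t$, $\mu_t$ and $D$ by 4. Using independent auxiliary coins, draw $Y_t\in\{\pm1\}$ with conditional mean $(f_{i_t}-Z_t)/4$. Add the auxiliary coins of rounds before $t$ to $\mathcal F_t$ and $\mathcal G_t$. This does not change $\mu_t$, and
$$\mathbb E[Y_t\mid\mathcal F_t]=u_t,\qquad\mathbb E[Y_t\mid\mathcal G_t]=\mu_t.\tag{2}$$

Let $\Lambda=\log_2T$, and fix a power of two $N\in[T^{1-\varepsilon},T/2]$. Split the window $[N,2N)$ into maximal *segments* on which $x_t$ is constant. For a segment, write $\tau$ for its length and $a$ for the value of $u_t$ on it. Let $M$ be the expected number of segments. For integers $1\le L\le N/4$, define
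$$U(L)=\sum_{t=N}^{2N-1}\mathbb E\min\{u_t^2,1/L\},\qquad\omega(L)=\frac1{\sqrt L}\,\mathbb E\sum_{\rm seg}|a|\min\{\tau,L\}.$$
Lemma 3 with $q=\langle x_t,f\rangle$ gives $U(L)\ge c_0$ for a constant $c_0>0$.

**Step 1: One time scale.** We show that
$$U(L)\le C\big(D/\sqrt L+\omega(L)\big).\tag{3}$$

Let $\psi(z)$ be $z/(4\sqrt L)$ clipped to $[-1,1]$. Let $\Psi(v)$ be the expectation of $\psi$ at a sum of $L$ independent signs of mean $v$. The function $\Psi$ is odd and nondecreasing, with
$$\Psi'(v)=\tfrac L2\,\mathbb E[\psi(W+1)-\psi(W-1)],$$
where $W$ is a sum of $L-1$ such signs. If $|v|\le L^{-1/2}$, Chebyshev's inequality gives $\mathbb P(|W|\le3\sqrt L)\ge3/4$, so $\Psi'(v)\ge3\sqrt L/16$. Therefore
$$\Psi(v)^2\ge cL\min\{v^2,1/L\}.\tag{4}$$

Suppose the $Y_t$ have conditional means $b_t$ in a filtration $(\mathcal H_t)$, and let $v\in[-1,1]$ be $\mathcal H_s$-measurable. Replace $Y_{s+L-1},\dots,Y_s$, in this order, by fresh signs of mean $v$. Since $\psi$ is $L^{-1/2}$-Lipschitz,
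$$\Big|\mathbb E\Big[\psi\Big(\sum_{t=s}^{s+L-1}Y_t\Big)\,\Big|\,\mathcal H_s\Big]-\Psi(v)\Big|\le\frac1{\sqrt L}\sum_{t=s}^{s+L-1}\mathbb E\big[|b_t-v|\,\big|\,\mathcal H_s\big].\tag{5}$$

For $s\in[N,2N-2L)$, let $\psi_1$ and $\psi_2$ be $\psi$ applied to the sums of $Y_t$ over $[s,s+L)$ and $[s+L,s+2L)$. We estimate $\mathbb E\psi_1\psi_2$ in two ways. For an upper bound, apply (5) to $\psi_2$ with $\mathcal G$ and $v=0$. For a lower bound, apply it to $\psi_2$ and then to $\psi_1$, with $\mathcal F$ and $v=u_s$. This gives
$$\mathbb E\Psi(u_s)^2-\frac1{\sqrt L}\sum_{d=0}^{2L-1}\mathbb E|u_{s+d}-u_s|\ \le\ \mathbb E\psi_1\psi_2\ \le\ \frac1{\sqrt L}\sum_{t=s+L}^{s+2L-1}\mathbb E|\mu_t|.\tag{6}$$

For a lag $d\le2L$, at most $2\min\{\tau,d\}$ pairs $(s,s+d)$ have exactly one end in a given segment. Summing over the pairs inside the window,
$$\sum_s\mathbb E|u_{s+d}-u_s|\le4\sqrt L\,\omega(L).\tag{7}$$

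Sum (6) over $s$, divide by $L$, and use (4) and (7). This proves (3) for the terms of $U(L)$ with $t<2N-2L$. Compare each remaining term with the term at $t-2L$. The map $u\mapsto\min\{u^2,1/L\}$ is $2L^{-1/2}$-Lipschitz, so by (7) the total difference is at most $8\omega(L)$. This proves (3).

**Step 2: Truncating the segments.** Apply Azuma's inequality to both martingales in (2). With probability at least $1-1/T$, every interval $J$ of rounds satisfies
$$\Big|\sum_{t\in J}(u_t-\mu_t)\Big|\le C_0\sqrt{|J|\Lambda}.$$
For each segment put $\alpha=\min\{|a|,C_0\sqrt{\Lambda/\tau}\}$. It follows that $\mathbb E\sum_{\rm seg}(|a|-\alpha)\tau\le D+1$.

Let $K=\lfloor\varepsilon\Lambda/2\rfloor$. For $2\le k\le K$, put $L_k=N2^{-k}$ and $U_k=U(L_k)$. The sequence $U_k$ is nondecreasing. Since $L_k\ge T^{1-3\varepsilon/2}$, (1) gives $(D+1)/\sqrt{L_k}\le CT^{-\varepsilon/4}$. For large $T$ this is negligible compared with $U_k\ge c_0$, so (3) becomes
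$$U_k\le C\,\mathbb E\sum_{\rm seg}\alpha\sqrt\tau\,\min\Big\{\sqrt{\tau/L_k},\sqrt{L_k/\tau}\Big\}.\tag{8}$$

**Step 3: Summing over scales.** We claim that $M\ge cK^2$. We may assume $M\le\Lambda^2$. Since $\alpha\sqrt\tau\le C_0\sqrt\Lambda$, (8) then gives $U_k\le C\Lambda^{5/2}$.

Let $k_i=\lfloor K(1-2^{-i})\rfloor$, and take the first $i\ge1$ with $U_{k_{i+1}}\le64U_{k_i}$. Such an $i$ exists because $U_k$ is bounded. It satisfies
$$c_064^{i-1}\le U_{k_i}\le C\Lambda^{5/2},$$
so $2^i\le C\Lambda^{5/12}$. Put $k=k_i$ and $d=\lfloor(k_{i+1}-k_i)/3\rfloor$. For large $T$ we have $d\ge cK2^{-i}\ge\sqrt\Lambda$.

Sum (8) over the indices $k+1,\dots,k+d$. The left side is at least $dU_k$. On the right there are two kinds of segment.

- A segment with $\tau<L_{k+2d}$ contributes at most $C\sqrt\Lambda\,2^{-d/2}$. The expected total from these segments is $o(1)$.
- Any other segment contributes at most $C\alpha\sqrt\tau$, by summing two geometric series. It satisfies $\alpha^2\le C_0^2\Lambda/L_{k+2d}\le1/L_{k+3d}$ and $\alpha\le|a|$. So the expected sum of $\alpha^2\tau$ over these segments is at most $U_{k+3d}\le64U_k$.

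By Cauchy–Schwarz, $dU_k\le o(1)+C\sqrt{MU_k}$. Hence
$$M\ge c\,d^2U_k\ge cK^2\,4^{-i}\,64^{i-1}\ge cK^2.$$

There are at least $\varepsilon\Lambda-2$ choices of $N$, and their windows are disjoint. Each window contains at least $cK^2-1$ switches in expectation. Thus $\bar S\ge c\varepsilon^3\log^3T$. ∎

### B.3 Strategy-observing opponents (Proof of Proposition 2)

Let $\hat\theta_t=\mathbb E[\theta\mid\mathcal G_t]$, so that $\mu_t=\langle x_t,f\rangle-\hat\theta_t$. Let $\bar Z_t$ be the average of $Z_1,\dots,Z_{t-1}$, which is $\mathcal G_t$-measurable. For $t\ge T/2$, Lemma 3, conditional Jensen and Azuma's inequality give
$$\mathbb E(\theta-\hat\theta_t)^2\ge c/T,\qquad\|\theta-\hat\theta_t\|_{L^4}\le2\|\theta-\bar Z_t\|_{L^4}\le C/\sqrt T.$$

Fix an integer $1\le L\le T/4$. Draw $s$ independently and uniformly from the integers in $[T/2,3T/4]$. Put
$$X=\hat\theta_{s+L}-\hat\theta_s,\qquad W=\sum_{t=s}^{s+L-1}(Z_t-\hat\theta_s).$$
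For each $s$, the variable $W$ is $\mathcal G_{s+L}$-measurable. Therefore
$$\mathbb E[XW]=\mathbb E[(\theta-\hat\theta_s)W]=L\,\mathbb E(\theta-\hat\theta_s)^2\ge cL/T.$$
Since $W$ is a sum of $L$ bounded martingale differences plus $L(\theta-\hat\theta_s)$, we have $\|W\|_{L^4}\le C\sqrt L$. Orthogonality of the increments of $\hat\theta$ gives
$$\mathbb EX^2\le\frac{CL}T\,\mathbb E(\theta-\hat\theta_{\lceil T/2\rceil})^2\le\frac{CL}{T^2}.$$

Let $E=\{x_{s+L}\ne x_s\}$, so that $\mathbb P(E)\le CL\bar S/T$. Outside $E$ we have $|X|\le|\mu_s|+|\mu_{s+L}|$, so $\mathbb E[|X|\mathbf 1_{E^c}]\le CD/T$. By Hölder's inequality,
$$\begin{aligned}\frac{cL}T&\le\|X\|_{L^2}\|W\|_{L^4}\mathbb P(E)^{1/4}+\big(\mathbb E[|X|\mathbf 1_{E^c}]\big)^{1/2}\|X\|_{L^2}^{1/2}\|W\|_{L^4}\\&\le\frac{CL}T\Big[\Big(\frac{L\bar S}T\Big)^{1/4}+\Big(\frac D{\sqrt L}\Big)^{1/2}\Big].\end{aligned}$$

Take $L=\lfloor c'T/(\bar S+1)\rfloor$ for a small constant $c'$. If $L=0$, the claim is immediate. Otherwise $D\ge c\sqrt L$, and (1) completes the proof. ∎

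### B.4 Almost every game (Proofs of Theorems 1 and 2)

For fixed strategies of both players, replacing $A$ by $A'$ changes the law of the play by at most $nmT\|A-A'\|_\infty$ in total variation. So $\mathrm{Reg}$, $\mathrm{Sw}$ and $\mathrm{Cost}$ are continuous in $A$, and the games violating any one assertion form a Borel set.

Suppose this set meets the family $\{A_\theta:|\theta|\le\theta_0\}$ in positive one-dimensional measure. By countable subadditivity and Egorov's theorem, there is a subset $\Theta$ of positive measure with two properties:

- the assertion's $O(\cdot)$ hypothesis, if any, holds with a common constant and exponent;
- the ratio in its conclusion tends to zero uniformly.

The averages $\bar R$, $\bar S$ and $\bar R+\bar S$ are at most the suprema over $\Theta$ of $\mathrm{Reg}$, $\mathrm{Sw}$ and $\mathrm{Cost}$. For the second assertions, this contradicts Proposition 1 (with a smaller $\varepsilon$) or Proposition 2. For the first assertions, recall that $\bar R\ge0$. The propositions then give $\bar R+\bar S\ge c\log^3T$ and $\bar R+\bar S\ge cT^{1/3}$, respectively, for large $T$. This is again a contradiction.

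Finally, fix the two columns defining $w$. The map
$$(P,\theta)\mapsto P-\theta\big(\mathbf 1w^\top+(Pw)\mathbf 1^\top\big)$$
is a diffeomorphism from $\{P:\mathbf 1^\top Pw=0\}\times\mathbb R$ onto $\mathbb R^{n\times m}$. Each family above lies on one of the lines with $P$ fixed. On each such line, countably many families cover the mixed games whose equilibrium uses both columns. Fubini's theorem and a union over the pairs of columns finish the proof. ∎

## C Analysis of the subroutines

### C.1 The simulation subroutine (Proof of Theorem 3)

Constants here depend only on $n$. We condition on the opponent's coins, if any. Write $b_t=\bar x_t-\bar x_{t^-}$ and $\operatorname{Var}\pi=\mathbb E_{z\sim\pi}|z-\operatorname{mean}(\pi)|^2$. The *ancestors* of $t$ are $t,t^-,(t^-)^-,\dots,0$. A time $r\ge1$ is an ancestor of $t$ exactly when $r\le t<r+2^{\ell(r)}$.

**Step 1: Correctness.** By construction $\operatorname{mean}(\pi_t)=\bar x_t$. If $p_t=1$, then $\pi_t$ is a point mass. If $0<p_t<1$, the new atom is at distance $a_{\ell(t)}$ from $\operatorname{mean}(\nu_t)$. By induction, whenever $2^l\mid s$,
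$$\operatorname{diam}\operatorname{supp}(\pi_s)\le\sum_{i\ge l}a_i\le4a_l\le\rho/2.\tag{9}$$
All atoms sum to one and vanish outside the common support. By (9) they are positive on that support, so they are mixed strategies.

Given $H_t$, the pair $(j_t,\mathbf A_t)$ is independent of $(x_t,i_t)$. So if $x_t$ has law $\pi_t$ given $H_t$, it has law $\pi_t^+$ given $H_{t+1}$. The coupling then gives $x_{t+1}$ the law $\pi_{t+1}$. By induction, $\mathbb E[x_t\mid H_t]=\bar x_t$, and $i_t$ has law $\bar x_t$ given $H_t$. The conditional probability of a switch at $t$ is $\mathrm{TV}(\pi_{t-1}^+,\pi_t)$.

**Step 2: Few blocks are bad.** For a block $J=[s,s+2^l)$ with $l<K$, define
$$M_J=2^{-l/2}\Big|\sum_{t\in J}(e_{i_t}-\bar x_t)\Big|,\qquad D_J=2^{-l/2}\sum_{t\in J}|\bar x_t-\bar x_s|,\qquad\beta_J=\frac{M_J+2}{2K}.$$
Orthogonality gives $\mathbb E[M_J\mid H_s]\le1$, so $\mathbb E[\beta_J\mid H_s]\le3/(2K)$.

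Call $J$ *bad* if $M_J>K$ or $D_J>1$, and let $\chi_J$ be the indicator of this event. Let $F_l$ be the expected number of bad blocks of level $l$, and let $F=\sum_lF_l$.

There are at most $2^{K+1}$ blocks, and Azuma's inequality gives $\mathbb P(M_J>K)\le2ne^{-K^2/(2n)}$. Next, $\bar x_t-\bar x_s$ is the sum of $b_r$ over the ancestors $r>s$ of $t$. Hence
$$\sum_JD_J\le\sum_{r\ge1}2^{\ell(r)}|b_r|\sum_{l>\ell(r)}2^{-l/2}\le3B.$$
Together these bounds give
$$F\le C+3\,\mathbb EB.\tag{10}$$

**Step 3: A good block leaks little.** Let $\nu_J$ be $\pi_s$ updated by the actions in $J$, and suppose $J$ is not bad. Put $x=\bar x_s$. For an atom $z$ of $\pi_s$, put $\delta_i=(z_i-x_i)/x_i$ on the support. Then $\langle\delta,x\rangle=0$, and (9) gives $|\delta|\le|z-x|/\rho\le2^{-l/2}/(2K)$.

Since $|\log(1+r)-r|\le r^2$ for $|r|\le1/2$, the log-likelihood ratio $\phi(z)=\sum_{t\in J}\log(1+\delta_{i_t})$ satisfies
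$$|\phi(z)|\le2^{l/2}|\delta|(M_J+D_J)+2^l|\delta|^2\le\beta_J\frac{|z-x|}{4a_l}\le\beta_J\le1.$$
The density of $\nu_J$ with respect to $\pi_s$ therefore satisfies
$$\frac{e^{\phi}}{\mathbb E_{\pi_s}e^{\phi}}\le e^{2\beta_J}\le1+7\beta_J\le8.\tag{11}$$
Also,
$$\operatorname{mean}(\nu_J)-x=\frac{\mathbb E_{\pi_s}[(z-x)(e^{\phi(z)}-1)]}{\mathbb E_{\pi_s}e^\phi},$$
which has norm at most $e(e-1)\beta_J\operatorname{Var}(\pi_s)/(4a_l)$. On bad blocks we use (9) instead. Thus every block satisfies
$$\begin{aligned}a_l|\operatorname{mean}(\nu_J)-\bar x_s|&\le2\beta_J\operatorname{Var}\pi_s+4a_l^2\chi_J,\\ \operatorname{Var}\nu_J&\le(1+7\beta_J)\operatorname{Var}\pi_s+16a_l^2\chi_J.\end{aligned}\tag{12}$$

**Step 4: The total mass of new atoms.** Let $\ell(t)=l$ and $J=[t^-,t)$, so that $\nu_t=\nu_J$. By (12),
$$a_l|d_t|\le a_l|b_t|+2\beta_J\operatorname{Var}\pi_{t^-}+4a_l^2\chi_J.\tag{13}$$
The variance formula for a mixture gives $\operatorname{Var}\pi_t\le\operatorname{Var}\nu_t+a_l|d_t|$. Hence
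$$\operatorname{Var}\pi_t\le(1+9\beta_J)\operatorname{Var}\pi_{t^-}+a_l|b_t|+20a_l^2\chi_J.$$

With sums over times in $[0,N)$, define
$$v_l=2^l\sum_{s:\,2^l\mid s}\mathbb E\operatorname{Var}\pi_s,\qquad B_l=2^{l/2}\sum_{t:\,\ell(t)=l}\mathbb E|b_t|.$$
The map $t\mapsto t^-$ is a bijection from the times with $\ell(t)=l$ onto the multiples of $2^{l+1}$. Since $\pi_{t^-}$ is determined by $H_{t^-}$, taking expectations gives
$$v_l\le(1+7/K)v_{l+1}+\gamma B_l+20\gamma^2F_l,\qquad v_K=0.$$
So $v_l\le e^7(\gamma\,\mathbb EB+20\gamma^2F)$ for all $l$. Now use $p_t\le|d_t|/a_{\ell(t)}$ and (13):
$$\sum_t\mathbb Ep_t\le\sum_{l<K}\Big(\frac{B_l}\gamma+\frac{3v_{l+1}}{2K\gamma^2}+4F_l\Big)\le C\Big(\frac{\mathbb EB}\gamma+F\Big).\tag{14}$$

**Step 5: Counting switches.** Label each atom by its creation time, keeping coincident atoms separate. This can only increase total variation distances.

Updates compose, and adding an atom preserves the ratios between older masses. So if $r$ is an ancestor of $t-1$, the restriction of $\pi_{t-1}^+$ to labels at most $r$ is a multiple of $\pi_r$ updated by $i_r,\dots,i_{t-1}$. The factor lies in $[0,1]$.

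For $r=t^-$, this restriction is a multiple of $\nu_t$. Every other label in $\pi_{t-1}^+$ is an ancestor $r>t^-$ of $t-1$, and such an $r$ satisfies $r+2^{\ell(r)}=t$. Its mass is at most its mass under $\nu_{[r,t)}$, which is at most $8p_r+\chi_{[r,t)}$ by (11). Therefore
$$\mathrm{TV}(\pi_{t-1}^+,\pi_t)\le p_t+\sum_{r:\ r+2^{\ell(r)}=t}\big(8p_r+\chi_{[r,t)}\big).$$

Each $r$ occurs for only one $t$. The expected number of switches is thus at most $9\sum_t\mathbb Ep_t+F$. The theorem follows from (10), (14) and $\gamma=\rho/(8K)$. ∎

### C.2 The target (Proof of Lemma 1)

Since $\sum_l\lambda_l=2$ and $|G_l(t)|^2\le Q_l(t)$, the bound on $|z_t|$ follows from Cauchy–Schwarz.

For the reward bound, note that
$$Q_l(t+1)-Q_l(t)=2\langle G_l(t),g_t\rangle+|g_t|^2.$$
Multiply by $\eta\lambda_l/2$ and sum over $l$ and $t<\tau$.

Finally, $G_l(t)-G_l(t^-)$ is zero for $l\le\ell(t)$, and equals $\sum_{s\in[t^-,t)}g_s$ for $l>\ell(t)$. So $|z_t-z_{t^-}|\le2\eta\,|\sum_{s\in[t^-,t)}g_s|$. There are $N2^{-l}$ blocks of level $l$. Two applications of Cauchy–Schwarz bound the last sum in the lemma by
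$$2\eta\sum_{l<K}\sqrt{NQ_l(\tau)}\le2\eta K\sqrt{NQ(\tau)}.\qquad∎$$

## D Guarantees for $n\times m$ matrix games

### D.1 Action-observing opponents (Proof of Theorem 4)

Fix an epoch, truncated at $T$ if necessary. It suffices to bound its expected cost by $CK^2$ and its expected number of switches by $CK^4$, for all $K\ge K_0(A)$. Earlier epochs contribute a constant.

**The good event.** Put $\Delta=\|\widehat A-A\|_\infty$, $\zeta=N\Delta^2$ and $h=x^*-\hat x$. Then $\mathbb E\zeta\le nm$. Let $\mathcal E=\{\zeta\le c_1K^2\}$, where $c_1\le1$ is chosen below. Hoeffding's inequality gives $\mathbb P(\mathcal E^c)\le2nm\,e^{-c_1K^2/2}$. The epoch costs at most $3\cdot2^K$, so $\mathcal E^c$ contributes $O(1)$ to both bounds.

Condition on a history before the epoch for which $\mathcal E$ holds. For large $K$, Lemma 2 gives $\operatorname{supp}(\hat x)=\operatorname{supp}(x^*)$, $\rho\ge c$ and $|h|\le C\Delta$. In particular, the algorithm runs its phases. Lemma 1 and the stopping rule give $|z_t|\le K\sqrt{2/N}\le\rho$ in every played round. So the targets meet the assumptions of Theorem 3.

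**Reduction to the target.** By Theorem 3, the expected regret equals that of the targets. In each round,
$$V_A^*-\bar x_t^\top Ae_{j_t}\le(h-z_t)^\top Ae_{j_t}\le\langle h-z_t,g_t\rangle+\sqrt n\,\Delta\,|h-z_t|.\tag{15}$$
Over the epoch, the last term sums to at most $C(\zeta+K\sqrt\zeta)$, whose expectation is $O(K)$.

**One phase.** Consider a phase of length $\tau$ and step size $\eta$, and write $Q=Q(\tau)$. The length $\tau$ is a stopping time of the public history. To apply Theorem 3, continue the phase fictitiously to length $N$, with $\bar x_t=\bar x_{t^-}$ for $t\ge\tau$. Lemma 1 gives $B\le2\eta K\sqrt{NQ}$.

Given the history at the start of the phase, its expected number of switches, including the initial one, is therefore at most the expectation of
$$\Xi=C\big(1+\eta K^2\sqrt{NQ}\big).$$
Since $|\sum_{t<\tau}g_t|^2=Q_K(\tau)\le Q$, Lemma 1 and the AM–GM inequality give
$$\begin{aligned}\sum_{t<\tau}\langle h-z_t,g_t\rangle+\Xi&\le|h|\sqrt Q-\frac{\eta Q}2+\eta nN+\Xi\\&\le-\frac{\eta Q}4+C\Big(\frac{|h|^2}\eta+\eta NK^4+1\Big)\\&\le-\frac{\eta Q}4+\frac{C_1(1+\zeta)}{\eta N}.\end{aligned}\tag{16}$$
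The last line uses $\eta N\le K^{-2}$. The constant $C_1\ge1$ does not depend on $c_1$.

**Putting the phases together.** Let the step sizes be $\eta_1,\dots,\eta_P$. Every phase $p<P$ ends with $\eta_pQ\ge K^2/(\eta_pN)$, and $\eta_{p+1}=\eta_p/2$. So the sum of (16) over the phases is at most
$$C_1(1+\zeta)K^2+\sum_{p<P}\frac{2C_1(1+\zeta)-K^2/4}{\eta_pN}.$$
Choose $c_1=1/(16C_1)$. On $\mathcal E$, every term of the last sum is nonpositive once $K^2\ge16C_1$. Taking expectations bounds the cost of the epoch by $CK^2$.

**Switches alone.** The triangle inequality gives $\sqrt{Q(\tau)}\le\sqrt{Q(\tau-1)}+\sqrt{2n}$. By the stopping rule, $\eta\sqrt Q\le CK/\sqrt N$, so $\Xi\le CK^3$. Since $Q\le2nN^2$, the rule can trigger only while $\eta^2\ge K^2/(2nN^3)$. Hence there are at most $CK$ phases, and at most $CK^4$ switches in expectation.

Summing over $K\le\log_2T$ proves the theorem. ∎

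### D.2 Strategy-observing opponents (Proof of Theorem 5)

Use the epochs of Algorithm 2, with the same $\widehat A,\hat x,\rho,g_t$ and the same rule for playing $\hat x$ throughout an epoch. In the other epochs, put $s_N=\lceil s(N/T)^{1/3}\rceil$ and use batches of length $L=\lceil N/s_N\rceil$.

Play $\hat x+z$, starting from $z=0$. After each batch, add $\eta\sum_{\rm batch}g_t$ to $z$, where $\eta=1/(N\sqrt L)$. Then project $z$ onto the ball of radius $K/\sqrt N$ about zero. The total number of switches is at most $\sum_Ns_N=O(s+\log T)$.

As before, early epochs contribute a constant, and $\mathcal E^c$ contributes $O(1)$ per epoch. On $\mathcal E$, with $c_1$ small, $h$ lies in the ball. The standard bound for projected gradient ascent [19] holds for every sequence of gradients and gives
$$\sum_t\langle h-z_t,g_t\rangle\le\frac{|h|^2}{2\eta}+\frac\eta2\sum_{\rm batches}\Big|\sum_{\rm batch}g_t\Big|^2\le C(1+\zeta)\sqrt L.$$
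By (15), the expected regret of the epoch is at most $C(\sqrt L+K)$. Finally, $\sqrt L\le1+\sqrt{T/s}\,(N/T)^{1/3}$. Summing over the powers of two $N\le T$ gives $C(\sqrt{T/s}+\log^2T)$. ∎
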